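# Sharp Limits of Data Attribution in Adaptive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learner collects its own data, reweighting one observation also changes the observations that follow. Rege (2026) showed that the resulting interventional target is not identified in general, but is identified when the learner affects its data only through a known policy. We compute the exact identified set, which gives a necessary and sufficient condition for identification. We then determine, up to constants, the minimax error of attribution from $n$ logged runs of $T$ small gradient steps. A smooth memoryless environment permits accurate attribution even when its reaction to the learner is unknown, at a rate with three regimes. An environment with memory can require exponentially many runs even when the target is identified.

## 1 Introduction

Data attribution measures the contribution of one training observation to a trained model. In bandits, reinforcement learning, and deployed systems that are retrained on their users, part of that contribution is indirect. The observation moves the learner, and the learner then draws different data.

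Rege [1] formalized this by fixing the history through the observation, changing the observation's weight, and collecting the future again. That paper's main negative result is a two-round example in which no replay-side information determines the target. Its main positive result identifies the target in the *action-only* class, where contexts and rewards do not react to the learner's state. It proposes this class as the boundary of identification. Both results concern the full law of a training run, so they leave open what finitely many logs reveal.

A random walk suggests that the boundary is more delicate. Let a learner move left or right on each coin toss, and let the environment tilt the coin in an unknown way. An environment that sees the history can compute where the learner ought to be and react only to departures from that position. No log ever shows this reaction. An environment that sees only the current position cannot hide as well. Different runs visit slightly different positions, and each run is a small experiment for the others.

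We first compute the identified set in the finite-horizon model of [1], allowing known and unknown mechanisms to be mixed and shared across histories. For strictly positive kernels, the positive and negative identification results of [1] are special cases.

Our main theorem makes the random-walk intuition quantitative. Consider a learner in $\mathbb R^d$ that takes $T$ steps of size $1/T$, with noise in every direction. Its environment is memoryless and reacts to its state in an unknown, $\beta$-times differentiable way. In units of one step, the minimax error of attribution from $n$ runs has order

$$
\rho(n,T)=\frac1{\sqrt n}\Big(1+\frac n{T^{\beta-1}}\Big)^{\frac d{4\beta+4+2d}}+\frac1{T^{\beta-1}}.\tag{1}
$$

This holds for infinitesimal influence and for outright deletion, with no logarithmic factors. Replay can have an error of order one on the same scale.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 computes the identified set, and Section 5 states the rate (1). Section 6 gives the rates for action-only environments and for environments with memory. The appendices contain all proofs.

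## 2 Related work

Influence functions [2] and attribution along an SGD trajectory [3] hold future data fixed. Bottou et al. [4] use importance weighting to answer counterfactual questions about learning systems. The model, target and replay oracle used here come from [1], as does the decomposition of influence into replay and a future-law term.

The closest later work is that of Gould, Ye, Russell and Steinhardt [5]. They derive a first-order influence for on-policy training that includes the interaction between policy and data, and they give a scalable algorithm for it. Their transition law does not depend on the parameters, so their setting is action-only. Our Theorem 3 gives the optimal statistical error in a small-step version of that setting. Our Theorem 2 allows the environment itself to react, in which case the policy score no longer describes the shift in the data.

Such reactions are the subject of performative prediction [6]. Mendler-Dünner, Ding and Wang [7] and Cheng, Hardt and Mendler-Dünner [8] give conditions for identifying them observationally. In particular, [8] shows that noise propagating through a Markov system can replace experiments, an idea also familiar from fluctuation–dissipation relations [9]. The nonlinear identification theorem of [8] assumes shocks with full support. Here interactions are finite, so exact identification can fail, and we determine by how much.

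On the statistical side, Kallus and Uehara [10] give efficiency bounds for policy gradients in Markov and non-Markov models. Mou [11] uses ellipticity to estimate the value function of a diffusion in Sobolev norm. Our estimator combines fitted value iteration [12] with local polynomial regression [13]. The analysis adapts Littlewood–Paley and commutator arguments [14] and the averaging idea behind the Bismut–Elworthy–Li formula [15]. The lower bounds use the methods of Le Cam and Assouad [16], and the identified-set viewpoint follows Manski [17].

### 2.1 A two-axis taxonomy of environments

The difficulty of attribution depends on whether the dependence on the learner's state is known, and on whether the environment has memory. The table gives the minimax errors proved below when round $t\asymp T$ is attributed.

| | Memoryless | With memory |
|---|---|---|
| **Action-only** | $(nT)^{-1/2}$ | $\sqrt T$ for all $n\le 2^t$ |
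| **Unknown state dependence** | $\rho(n,T)$ | $\sqrt T$ for all $n$ |

The identification results of [1] separate the two rows. Whether polynomially many runs give vanishing error is decided by the column.

## 3 Problem Formulation

### 3.1 Adaptive learning and the interventional target

At round $s=1,\dots,T$, a learner in state $\theta_s\in\mathbb R^d$ observes $Z_s\sim K_s^{\theta_s}(\cdot\mid Z_{1:s-1})$ in a finite set. It then moves to $\theta_{s+1}=U_s(\theta_s,Z_s,w_s)$. The initial state, the updates and an evaluation function $F$ are known. Updates, kernels and $F$ are continuously differentiable.

Fix a round $t$. Let $\mathbb P^\epsilon$ be the law of a run with $w_t=1+\epsilon$ and all other weights equal to one. Let $\theta_s^\epsilon$ be the state obtained by replaying a given history with these weights. We omit the superscript for the baseline $\epsilon=0$. For a prefix $h=z_{1:t}$, define

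$$
\Psi_h(\epsilon)=\mathbb E^\epsilon[F(\theta^\epsilon_{T+1})\mid h],\qquad
\mathcal I^{\rm int}(h)=\Psi_h'(0),\qquad
\mathcal I^{\rm rep}=\tfrac d{d\epsilon}F(\theta_{T+1}^\epsilon)\big|_{\epsilon=0}.
$$

The *replay oracle* at $h$ consists of $\mathbb P(\cdot\mid h)$ and the curves $\epsilon\mapsto F(\theta^\epsilon_{T+1})$ for all continuations. An environment is *action-only* if $z=(x,a,r)$ and

$$K_s^\theta(z\mid z_{1:s-1})=D_s(x\mid z_{1:s-1})\,\pi_\theta(a\mid x)\,R_s(r\mid x,a,z_{1:s-1})$$

for a known policy $\pi$.

### 3.2 Small-step learners and logged runs

In Sections 5 and 6 the interaction set $\mathcal Z$ is fixed, $T/4\le t\le 3T/4$, and

$$U_s(\theta,z,w)=\theta+\eta w\,g(\theta,z),\qquad \eta=1/T.$$

The functions $g$, $\nabla F$ and, when present, $\pi$ are bounded and have bounded derivatives of every order. Fix $\epsilon\in[-1,1]$ and normalize the target as

$$J(h)=T\int_0^1\Psi_h'(\tau\epsilon)\,d\tau .$$

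For $\epsilon=0$ this is $T\mathcal I^{\rm int}(h)$. Otherwise it is $T(\Psi_h(\epsilon)-\Psi_h(0))/\epsilon$, and $\epsilon=-1$ corresponds to deletion.

Fix an integer $\beta\ge2$ and constants $\kappa>0$ and $L\ge1$. Let $\mathcal H$ be the class of environments whose kernel masses are at least $\kappa$ and have partial derivatives in $\theta$ of orders $1,\dots,\beta$ bounded by $L$. Let $\mathcal M\subset\mathcal H$ consist of the *memoryless* environments, for which $K_s^\theta(z\mid z_{1:s-1})=k_s(\theta,z)$. The function $k_s$ may change arbitrarily with $s$. Write $\mathcal H_{\rm act}$ and $\mathcal M_{\rm act}$ for the action-only subclasses.

The analyst sees $n$ independent baseline runs and attributes round $t$ of the first, whose prefix is $H$. The minimax error over a class $\mathcal C$ is

$$\mathfrak R_n(\mathcal C)=\inf_{\hat J}\sup_{K\in\mathcal C}\mathbb E\,|\hat J-J(H)|.$$

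Positive constants $c,C,T_0$ may depend on $d,\mathcal Z,g,F,\pi,\beta,\kappa,L$. They never depend on $n,T,t,\epsilon$ or the environment.

### 3.3 Example: a test learner

All minimax lower bounds use one learner. Let $z=(a,r)\in\{\pm1\}\times\{\pm1\}^d$, write $x^{(1)}$ for the first coordinate of a vector $x$, and set

$$\theta_1=0,\qquad g(\theta,z)=r,\qquad F(\theta)=\theta^{(1)},\qquad \pi_\theta(a)=\tfrac12+\tfrac a4\sin\theta^{(1)}.$$

For this learner we take $\kappa\le2^{-d-3}$. Its normalized replay effect equals $r_t^{(1)}$ on every continuation and in every environment.

## 4 The Exact Identification Frontier

We work here in the general model of Section 3.1. Reveal each interaction one component at a time, for instance context, action and reward. A *node* $v$ is a partial record of the run. It is followed by a component $y$ in a known finite set, which gives the record $vy$. Let $\theta_v^\epsilon$ be the replayed state in force when $y$ is drawn.

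An *exposure class* declares each node to be known or unknown.

- At a known node, $y$ has a specified strictly positive $C^1$ law $p_v(\theta)$.
- At an unknown node, $y$ has law $q_{\ell(v)}(\phi_v(\theta))$. The label $\ell(v)$ and the Euclidean-valued $C^1$ map $\phi_v$ are specified.

Nodes with the same label share an outcome set of size at least two and a mechanism $q_\ell$. Each $q_\ell$ ranges over all $C^1$ maps into the strictly positive probability vectors such that $\sup_x\|Dq_\ell(x)\|<L$. Here $\|B\|=\sup_{|u|=1}\frac12\|Bu\|_1$, and in this section $L\in(0,\infty]$.

The *cell* of an unknown node is $c^\epsilon(v)=(\ell(v),\phi_v(\theta_v^\epsilon))$. Write $v\succeq h$ if $v$ equals or extends $h$, and put $V(v)=\mathbb E[F(\theta_{T+1})\mid v]$. With dots denoting derivatives in $\epsilon$ at zero, define

$$
I_0=\mathbb E[\mathcal I^{\rm rep}\mid h]+\sum_{v\succeq h\text{ known}}\mathbb P(v\mid h)\sum_y\dot p_v(y)V(vy),
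$$

$$
m_c(y)=\sum_{v\succeq h:\ c^0(v)=c}\mathbb P(v\mid h)\,V(vy)\,\dot\phi_v,
\qquad
\omega=\sum_c\ \max_B\ \sum_y\langle B(y),m_c(y)\rangle .
$$

Each maximum is over matrices with $\|B\|\le1$ whose rows $B(y)$ sum to zero.

**Theorem 1 (Exact identified set).** *Fix an exposure class, a member with baseline law $\mathbb P$, and a prefix $h$.*

*(a) Over the members with baseline law $\mathbb P$, the set of values of $\mathcal I^{\rm int}(h)$ is $\{I_0\}$ if $\omega=0$, and is $(I_0-L\omega,\ I_0+L\omega)$ otherwise. The members that share only the replay oracle at $h$ give the same set.*

*(b) The influence is identified if and only if, for every cell $c$, the vector $m_c(y)$ does not depend on $y$.*

*(c) The perturbed future law $\mathbb P^\epsilon(\cdot\mid h)$ is identified from $\mathbb P$ if and only if every unknown node $v\succeq h$ satisfies $c^\epsilon(v)=c^0(v')$ for some unknown node $v'$. In that case $\Psi_h(\epsilon)$ is identified.*

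The claims about $\mathbb P$ also hold when $F$ is determined by the baseline law, since $F$ is then common to all the members being compared.

In the action-only class every $\phi_v$ is constant, so the conditions in (b) and (c) hold. The counterexample of [1] has one unknown node and $\omega=1$. If every history has its own unknown mechanism for the next interaction and $\phi_v(\theta)=\theta$, then $I_0$ is expected replay and

$$\omega=\sum_{s>t}\mathbb E\Big[\,|\dot\theta_s|\,\big(\max_zV(Z_{1:s-1}z)-\min_zV(Z_{1:s-1}z)\big)\,\Big|\,h\Big].$$

Thus the oscillation bound of [1], evaluated at sensitivity $L$, is exactly the radius of the identified set.

The action-only condition is not necessary. Suppose the environment is memoryless and has arbitrary unknown state dependence. Suppose also that weight zero leaves the state unchanged, and that so does some outcome, such as a zero reward in the bandit of [1]. Deleting $z_t$ then produces the same states as observing that outcome. By (c), the deletion effect is identified exactly.

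## 5 Estimation under Unknown Learner State Dependence

For the runs to serve as experiments, the learner must fluctuate in every direction. We assume

$$
\inf_\theta\ \inf_{|v|=1}\ \max_{z,z'}\ \langle v,\,g(\theta,z)-g(\theta,z')\rangle>0.\tag{S}
$$

This condition involves only the known update rule, and the test learner satisfies it.

**Theorem 2 (Minimax rate under unknown state dependence).** *Let $T\ge T_0$ and $n\ge1$. Every small-step learner satisfying (S) has*

$$\mathfrak R_n(\mathcal M)\le C\rho(n,T).$$

*The test learner has $\mathfrak R_n(\mathcal M)\ge c\rho(n,T)$, even if its policy is known and only the rewards react to its state. The lower bound $cT^{-(\beta-1)}$ persists when the baseline law and all replay oracles are supplied.*

The error has order $n^{-1/2}$ until $n\asymp T^{\beta-1}$. It then falls at a slower, nonparametric rate until $n\asymp T^{(\beta-1)(2+d/(2\beta+2))}$. Beyond that point it stays at order $T^{-(\beta-1)}$, because the environment can hide its reaction between the reachable states. For $d=1$ and $\beta=2$, the three rates are $n^{-1/2}$, $n^{-3/7}T^{-1/14}$ and $T^{-1}$.

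**Corollary 1 (The size of non-identification).** *Under (S) and for $T\ge T_0$, two environments in $\mathcal M$ with the same baseline law have targets $J,J'$ satisfying $\mathbb E|J(H)-J'(H)|\le CT^{-(\beta-1)}$. The test learner attains this order.*

Condition (S) cannot be dropped. Appendix C gives a learner violating it for which this difference has order one.

The estimator fits value functions backward over time blocks that shrink geometrically toward round $t$. Its analysis rests on two facts. Value functions are two derivatives smoother than the environment at intermediate scales. Also, exchanging an outcome with a later one barely moves the final state, which lets us bound gradients by errors in values.

## 6 The Roles of Action-Only Structure and Memory

### 6.1 Memoryless action-only environments

**Theorem 3 (Attribution from one or more runs).** *Let $T\ge T_0$ and $n\ge1$. Every small-step learner has $\mathfrak R_n(\mathcal M_{\rm act})\le C(nT)^{-1/2}$. The test learner has $\mathfrak R_n(\mathcal M_{\rm act})\ge c(nT)^{-1/2}$.*

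A single run therefore gives error $O(T^{-1/2})$, although the context and reward laws may change at every round. For $n\le T^{\beta-1}$, the action-only assumption is worth a factor of order $T$ in the number of runs. The proof also exhibits an environment in this class where replay has error of order one.

### 6.2 Environments with memory

**Theorem 4 (The cost of memory).** *Let $T\ge T_0$. Every small-step learner has $|J|\le C\sqrt T$ throughout $\mathcal H$. For the test learner,*

$$\mathfrak R_n(\mathcal H_{\rm act})\ge c\sqrt T\quad\text{for }n\le2^t,\qquad\qquad \mathfrak R_n(\mathcal H)\ge c\sqrt T\quad\text{for all }n.$$

The target is identified throughout $\mathcal H_{\rm act}$. Nevertheless, exponentially many runs improve on the estimator $\hat J=0$ by at most a constant factor in the worst case.

## 7 Conclusion

Identification of the interventional influence is decided by a finite linear condition. The number of logs needed to estimate it depends above all on whether the environment has memory. Without memory, the learner's own fluctuations reveal an unknown smooth reaction at the rate (1).

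The rates concern small-step learners in fixed dimension. They are sharp over that family, although particular learners may be easier. We make no claim of computational efficiency. We also leave open the optimal rate when the environment is known to be the same at every round.

## A Proof of Theorem 1

**Step 1: The influence is affine in the unknown Jacobians.** The probability of a continuation is a product over its nodes. Differentiating this product and grouping unknown nodes by cell gives

$$\mathcal I^{\rm int}(h)=I_0+\sum_c\sum_y\langle B_c(y),m_c(y)\rangle,\qquad B_{(\ell,x)}=Dq_\ell(x).\tag{2}$$

The quantities $I_0$ and $m_c$ depend on the environment only through $\mathbb P(\cdot\mid h)$. Each $B_c$ has rows summing to zero and norm less than $L$. As the $B_c$ range independently over all such matrices, (2) ranges over exactly the set in (a). Hence every member with the given replay oracle has its influence in that set.

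**Step 2: Every choice of Jacobians occurs.** Fix a cell $(\ell,x)$ and an admissible matrix $B$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2]$, vanishes on $[0,\infty)$, and has $|\zeta'|\le1$. Put $\chi(u)=\zeta(\delta\log(|u|/\delta))$ and $\chi(0)=1$. Then $\chi$ equals one near zero, vanishes for $|u|\ge\delta$, and satisfies $|u||\nabla\chi(u)|\le\delta$. Define

$$\tilde q_\ell(x+u)=q_\ell(x+u)+\chi(u)\,(B-Dq_\ell(x))u.$$

This map has the same value at $x$ as $q_\ell$, and its Jacobian there is $B$. Uniformly in $u$, as $\delta\to0$,

$$D\tilde q_\ell(x+u)=(1-\chi(u))Dq_\ell(x+u)+\chi(u)B+o(1).$$

For small $\delta$ it is therefore strictly positive and satisfies the strict derivative bound. There are finitely many baseline cells, so we can make these changes on disjoint balls, each containing one cell. The baseline law and all replay oracles are unchanged. This proves (a).

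**Step 3: The two criteria.** A term of $\omega$ vanishes exactly when $m_c$ is orthogonal to every matrix whose rows sum to zero. This means that $m_c(y)$ is constant in $y$, which proves (b).

Every node has positive probability, so $\mathbb P$ determines the mechanisms at all baseline cells. This proves sufficiency in (c). If $c^\epsilon(v)=(\ell,x)$ is not a baseline cell, add to $q_\ell$ a small smooth bump at $x$ whose coordinates sum to zero and whose support avoids the baseline cells. This preserves $\mathbb P$ and changes the perturbed conditional law at $v$. ∎

## B Proof of the Upper Bound in Theorem 2

Throughout, $T$ is large and (S) holds. We use Burkholder's inequality in the following form: a sum of $m$ martingale differences bounded by $K$ has $L^q$ norm at most $C_qK\sqrt m$ for every $q<\infty$.

Write $[f]_j=\max_{1\le|\gamma|\le j}\|\partial^\gamma f\|_\infty$ and

$$U_z\theta=\theta+\eta g(\theta,z),\qquad P_sf(\theta)=\sum_zk_s(\theta,z)f(U_z\theta),\qquad P_{s:s'}=P_s\cdots P_{s'-1}.$$

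The value function is $V_s=P_{s:T+1}F$. With $g_t=g(\theta_t,Z_t)$ taken from the first run,

$$J(H)=\mathcal LV_{t+1},\qquad\text{where}\quad \mathcal Lf=\int_0^1\langle g_t,\nabla f(\theta_{t+1}+\tau\epsilon\eta g_t)\rangle\,d\tau.\tag{3}$$

Let $\mathcal V_s$ be the set of all functions $V_s$ arising from environments in $\mathcal M$. Let $\mathcal D_s=\mathcal V_s-\mathcal V_s$ be the set of their differences. Since $\mathcal M$ constrains each round separately, $P_s$ maps $\mathcal V_{s+1}$ into $\mathcal V_s$ and $\mathcal D_{s+1}$ into $\mathcal D_s$.

### B.1 Propagation and Gaussian approximation

**Lemma 1.** *Let $Pf(\theta)=\sum_zk(\theta,z)f(\theta+\eta G(\theta,z))$, where $k(\theta,\cdot)$ is a probability vector. If $k$, $G$ and their derivatives up to order $j$ are bounded, then $[Pf]_j\le(1+C\eta)[f]_j$.*

*Proof.* Put $f_z(\theta)=f(\theta+\eta G(\theta,z))$. For $|\gamma|\le j$, the chain rule gives $\partial^\gamma f_z=(\partial^\gamma f)(\theta+\eta G)+O(\eta[f]_j)$. This handles the Leibniz term with no derivative on $k$. In every other term the derivatives of $k$ sum to zero over $z$, so we may replace $f_z$ by $f_z-f$. That function and its derivatives up to order $j-1$ are $O(\eta[f]_j)$. ∎

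In particular, $[f]_\beta\le C$ for all $f$ in $\mathcal V_s$ or $\mathcal D_s$.

**Lemma 2.** *Let $m\ge1$, $s+m\le T+1$ and $b=\eta\sqrt m$. There is a $C$-Lipschitz map $\Phi$ such that, given $\theta_s=y$, the variable $\xi=(\theta_{s+m}-\Phi(y))/b$ satisfies $\mathbb E|\xi|^q\le C_q$ for all $q<\infty$, and*

$$|\mathbb Ef(\xi)-\mathbb Ef(G)|\le C[f]_3\,(m^{-1/2}+\eta m).$$

*Here $G$ is a centered Gaussian with covariance between $cI$ and $CI$.*

*Proof.* Let $\mu_u(\theta)$ and $\Sigma_u(\theta)$ be the mean and covariance of $g(\theta,\cdot)$ under $k_u(\theta,\cdot)$. Both are bounded and Lipschitz. By (S) and $k_u\ge\kappa$, we have $\Sigma_u\succeq cI$.

Set $y_s=y$, $y_{u+1}=y_u+\eta\mu_u(y_u)$ and $\Phi(y)=y_{s+m}$. The variables $\zeta_u=g(\theta_u,Z_u)-\mu_u(\theta_u)$ are bounded martingale differences. The Burkholder and Gronwall inequalities give $\|\theta_u-y_u\|_{L^q}\le C_qb$ for $s\le u\le s+m$. This proves the moment bound. It also shows that $\xi$ is within $C\eta m$ of $m^{-1/2}\sum_u\zeta_u$ in $L^1$.

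Following Lindeberg, replace the $\zeta_u$, from last to first, by independent $N(0,\Sigma_u(y_u))$ variables. By a second-order Taylor expansion, each replacement changes the expectation of $f$ by at most $C[f]_3(m^{-3/2}+m^{-1}\mathbb E|\theta_u-y_u|)$. Sum over $u$ and use $b\le\eta m$. ∎

From now on, a *polynomial* has degree at most $\beta+2$ unless stated otherwise, and $|q|$ is the Euclidean norm of its coefficients. There are constants $m_*$ and $c_0\le1/8$ such that, for $m_*\le m\le c_0T$,

$$\mathbb E\,q(\xi)^2\ge c|q|^2,\qquad \mathbb E|q(\xi)|\ge c|q|.\tag{4}$$

To see this, take $|q|=1$ and a smooth compactly supported $\chi$ with values in $[0,1]$ that equals one on the unit ball. Compactness gives $\mathbb E(\chi q^2)(G)\ge c$. Lemma 2 transfers this bound to $\xi$ when $m_*$ is large and $c_0$ is small. Both claims follow because $\chi q^2\le\min\{q^2,C|q(\cdot)|\}$ pointwise.

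### B.2 A gain of two derivatives

Put $A(b)=b^{\beta+2}/\eta+b\,\eta^{\beta-1}$.

**Lemma 3.** *There is a constant $C_0$ with the following property. For $b\ge C_0\eta$, $f\in\mathcal V_s\cup\mathcal D_s$ and $x\in\mathbb R^d$, some polynomial $q$ satisfies, for all $\xi$,*

$$|f(x+b\xi)-q(\xi)|+|b\nabla f(x+b\xi)-\nabla q(\xi)|\le CA(b)(1+|\xi|)^{\beta+3}.$$

*Proof.* It suffices to treat $f=V_s$ for an arbitrary member of $\mathcal M$.

**Step 1: Frequency decomposition.** Let $\varphi$ be an even Schwartz function whose Fourier transform is compactly supported and equals one near zero. Let $S_\lambda$ be convolution with $\lambda^{-d}\varphi(\cdot/\lambda)$, and put $\Delta_\lambda=S_\lambda-S_{2\lambda}$. The kernel $\psi_\lambda$ of $\Delta_\lambda$ has vanishing moments of all orders. Taylor's theorem therefore gives $\|\Delta_\lambda f\|_\infty\le C\lambda^j[f]_j$.

A function $W=\Delta_\lambda f$ has spectrum in an annulus of radius of order $1/\lambda$. It is reproduced by convolution with a rescaled Schwartz kernel whose transform vanishes near zero. It follows that $\|\partial^\gamma W\|_\infty\le C\lambda^{-|\gamma|}\|W\|_\infty$, and that $W=\operatorname{div}Y$ for a vector field with $\|Y\|_\infty\le C\lambda\|W\|_\infty$.

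**Step 2: A commutator bound.** Let $[f]_\beta\le C$. We have $(\Delta_\lambda P_sf-P_s\Delta_\lambda f)(x)=\int\psi_\lambda(y)E(y)\,dy$, where

$$
\begin{aligned}
E(y)={}&\sum_z\big[k_s(x+y,z)-k_s(x,z)\big]\big[f(x+y+\eta g(x,z))-f(x+y)\big]\\
&+\sum_zk_s(x+y,z)\big[f(x+y+\eta g(x+y,z))-f(x+y+\eta g(x,z))\big].
\end{aligned}
$$

Write each difference of $f$ as an integral of $\nabla f$. Then $E$ is a finite sum of terms $\eta E_1E_2$, where $E_1(0)=0$, $E_1$ is bounded in $C^\beta$, and $E_2$ is bounded in $C^{\beta-1}$.

Expand $E_1$ to degree $\beta-1$ and $E_2$ to degree $\beta-2$. Since $E_1(0)=0$, their product on $|y|\le1$ is a polynomial of degree at most $\beta-1$ with bounded coefficients, plus $O(|y|^\beta)$. By boundedness the same remainder estimate holds for $|y|>1$. Hence

$$\|\Delta_\lambda P_sf-P_s\Delta_\lambda f\|_\infty\le C\eta\lambda^\beta.\tag{5}$$

**Step 3: Damping.** Let $\lambda\ge\eta$ and $m=\lceil(\Lambda\lambda/\eta)^2\rceil$ with $\Lambda\ge1$. Suppose $s+m\le T+1$. Apply Lemma 2 to $\xi\mapsto W(\Phi(y)+\eta\sqrt m\,\xi)$, and integrate $W=\operatorname{div}Y$ by parts against the Gaussian density. This gives

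$$\|P_{s:s+m}W\|_\infty\le C\big(\Lambda^{-1}+\Lambda^2\eta/\lambda+\Lambda^5\lambda^2/\eta\big)\|W\|_\infty.$$

Fix $\Lambda$ large. The factor on the right is then at most $1/2$ on a range $C_0\eta\le\lambda\le c\sqrt\eta$.

For such $\lambda$, put $w=\max_s\|\Delta_\lambda V_s\|_\infty$. Iterating (5) for $m$ rounds, or until time $T+1$ if that comes first, gives

$$w\le w/2+\|\Delta_\lambda F\|_\infty+Cm\eta\lambda^\beta.$$

Since $[F]_{\beta+2}\le C$, we obtain $w\le C\lambda^{\beta+2}/\eta$. For $\lambda>c\sqrt\eta$ this bound already follows from Step 1. Thus

$$\|\Delta_\lambda V_s\|_\infty\le C\lambda^{\beta+2}/\eta\quad(\lambda\ge C_0\eta),\qquad \|\Delta_\lambda V_s\|_\infty\le C\lambda^\beta\quad(\lambda>0).$$

**Step 4: Summation.** Sum these bounds and the corresponding derivative bounds over $\lambda=b/2,b/4,\dots$. This shows that $V_s-S_bV_s$ is bounded by $CA(b)$ and its gradient by $CA(b)/b$. Summing over $\lambda=b,2b,\dots$ bounds the derivatives of $S_bV_s$ of order $\beta+3$ by $C/(b\eta)$. Take $q$ to be the Taylor polynomial of $\xi\mapsto S_bV_s(x+b\xi)$ at zero. ∎

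We enlarge $m_*$ so that $m_*\ge C_0^2$.

### B.3 One regression step

Set $p=5/4$ and $\|f\|_{(s)}=(\mathbb E|f(\theta_s)|^p)^{1/p}$, where the expectation is over a fresh baseline run.

**Lemma 4.** *Let $t<s\le T$, $m_*\le m\le c_0T$, $b=\eta\sqrt m$ and $\bar b=b/\sqrt\eta$. Suppose each of $n$ independent runs supplies a response $Y$ with $\mathbb E[Y\mid Z_{1:s-1}]=f(\theta_s)$ and conditional variance at most $\sigma^2$, where $f\in\mathcal V_s$. There is an estimator $\hat f\in\mathcal V_s$ with*

$$\mathbb E\|\hat f-f\|_{(s)}\le C\big(A(b)+\sigma(n\bar b^d)^{-1/2}+\sqrt\eta\,(n\bar b^d)^{-2/3}\big).$$

*Proof.* **Step 1: Grouping.** Partition $\mathbb R^d$ into cubes $Q$ of side $b$ with centers $x_Q$. Group the runs by the cube containing the earlier state $\theta_{s-m}$. Let $p_Q$ be the probability of a group and $N_Q$ its size. Let $X_i$ be the state $\theta_s$ of run $i$.

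Within a group, write $X_i=\Phi(x_Q)+b\xi_i$. The law of $\xi_i$ is a mixture of bounded translates of the laws in Lemma 2. It therefore has bounded moments and satisfies (4).

Lemma 2, started at time 1, shows that $\theta_{s-m}$ lies within $C_q\sqrt\eta$ of a deterministic point $\bar x$ in every $L^q$. Put $W_Q=1+|x_Q-\bar x|/\sqrt\eta$. Then $\sum_Qp_QW_Q^q\le C_q$ and $\sum_QW_Q^{-d-1}\le C\bar b^{-d}$. Hölder's inequality gives

$$\sum_Qp_Q^{1-\gamma}\le C_\gamma\bar b^{-d\gamma}\qquad(0<\gamma<1).\tag{6}$$

**Step 2: The estimator.** In each nonempty group, let $\hat Y_i$ be the fitted values of the least-squares polynomial regression of $Y_i$ on $X_i$. Let $d_Q(f')$ be the root mean square of $f'(X_i)-\hat Y_i$ in that group. Choose $\hat f\in\mathcal V_s$ to minimize

$$\mathcal E(f')=\sum_Q(N_Q/n)\,d_Q(f')^p$$

to within $A(b)^p$.

Each regression is a projection of bounded rank. By Lemma 3, the mean of $d_Q(f)^2$ given the group labels is at most $C(A(b)^2+\sigma^2/N_Q)$. Let $e=\hat f-f$, and let $e_Q$ be the root mean square of $e(X_i)$ in group $Q$. Since $e_Q\le d_Q(\hat f)+d_Q(f)$, Jensen's inequality and (6) give

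$$\mathbb E\sum_Q\frac{N_Q}n\,e_Q^p\le C\big(\mathbb E\,\mathcal E(f)+A(b)^p\big)\le C\big(A(b)+\sigma(n\bar b^d)^{-1/2}\big)^p.\tag{7}$$

**Step 3: Good groups.** Call a group with $p_Q>0$ good if $N_Q\ge np_Q/2$ and the empirical mean of $q(\xi_i)^2$ is at least half its expectation for every polynomial $q$. Apply Chebyshev's inequality to $N_Q$ and to the entries of the empirical Gram matrix. By (4), a group is bad with probability at most $\min\{1,C/(np_Q)\}$.

Let $\Omega_Q$ be the root mean square of $(1+|\xi_i|)^{\beta+3}$ in the group. Let $q$ approximate $e$ at $\Phi(x_Q)$ as in Lemma 3. In a good group, $|q|\le C(e_Q+A(b)\Omega_Q)$. The $L^p$ norm of $e$ for a fresh run in that group obeys the same bound. Moreover $p_Q\le2N_Q/n$ for good groups, and $\mathbb E[\Omega_Q^p\mid N_Q]\le C$. The good groups therefore contribute at most a constant times the right side of (7) to $\mathbb E\|e\|_{(s)}^p$.

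**Step 4: Bad groups.** By (6), a fresh run falls in a bad group with probability at most $C(n\bar b^d)^{-8/9}$. Since $e$ is $C$-Lipschitz,

$$|e(\theta_s)|\le\frac1n\sum_i|e(X_i)|+\frac Cn\sum_i|\theta_s-X_i|.$$

The first term is controlled in $L^p$ by (7). The second has $L^{20}$ norm $O(\sqrt\eta)$. Hölder's inequality with $1/p=3/4+1/20$ bounds its $L^p$ norm on the bad event by $C\sqrt\eta\,(n\bar b^d)^{-2/3}$. ∎

### B.4 From values to gradients

For a sufficiently large constant $B$, define

$$f^*(\theta)=\sup_{|y-\theta|\le B\eta}|\nabla f(y)|,\qquad \nabla_\eta f(\theta)=\Big(\frac{f(U_z\theta)-f(U_{z'}\theta)}\eta\Big)_{z,z'}.$$

Then $|\mathcal Lf|\le Cf^*(\theta_{t+1})$. For a word $w$ of outcomes, let $U_w$ be the composition of its updates. We have $|U_zU_{z'}\theta-U_{z'}U_z\theta|\le C\eta^2$, and $U_w$ is $C$-Lipschitz for words of length at most $T$. Transposing two adjacent outcomes in such a word therefore moves its endpoint by at most $C\eta^2$.

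**Lemma 5.** *Let $s>t$ and $f\in\mathcal D_s$. For $b=\eta\sqrt m$ with $m_*\le m\le c_0T$, and any function $\psi$,*

$$\mathbb Ef^*(\theta_s)\le \frac Cb\,\mathbb E|f(\theta_s)-\psi(\theta_{s-m})|+\frac{CA(b)}b.\tag{8}$$

*Moreover,*

$$\mathbb Ef^*(\theta_s)\le C\,\mathbb E|\nabla_\eta f(\theta_{s-1})|+C\eta^{\beta-1}.\tag{9}$$

*Proof.* Condition on $\theta_{s-m}=y$. Let $q$ approximate $f-\psi(y)$ at $\Phi(y)$ as in Lemma 3. By (4), $|q|\le C\,\mathbb E|f(\theta_s)-\psi(y)|+CA(b)$. Lemma 3 also gives $bf^*(\theta_s)\le C(|q|+A(b))(1+|\xi|)^{\beta+3}$. Taking expectations proves (8).

For (9), take $m=m_*$ and $\psi(y)=f(U_{w_0}y)$ for a fixed word $w_0$ of length $m_*$. The realized word differs from $w_0$ by at most $m_*$ changes of one letter. For each change, move the changed letter to the last position. This costs at most $C\eta^2f^*(\theta_s)$. What remains is an entry of $\eta\nabla_\eta f(U_wy)$ for a word $w$ of length $m_*-1$. Every such word has conditional probability at least $\kappa^{m_*-1}$. Therefore

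$$\mathbb E|f(\theta_s)-\psi(\theta_{s-m_*})|\le C\eta\,\mathbb E|\nabla_\eta f(\theta_{s-1})|+C\eta^2\,\mathbb Ef^*(\theta_s).$$

Substitute this into (8). Here $A(b)/b\le C\eta^{\beta-1}$, and the term $C\eta\,\mathbb Ef^*(\theta_s)$ can be absorbed on the left. ∎

**Lemma 6 (Exchange inequality).** *Let $t+2\le s\le T+1$, $M=s-t-1$ and $f\in\mathcal D_s$. Then*

$$\mathbb E|\nabla_\eta(P_{t+1:s}f)(\theta_t)|\le\frac{C\|f\|_{(s)}}{\eta\sqrt M}+CM\eta^\beta.$$

*Proof.* Write $f_v=P_{v:s}f$.

**Step 1: Exchange two outcomes.** Fix $t<v\le u<s$ and condition on $\theta_{v-1}=x$. Let $w$ range over words for rounds $v,\dots,u-1$. Let $\mathsf p(w\mid x')$ be the probability of $w$ given $\theta_v=x'$. Then

$$f_v(U_zx)=\sum_{w,y}\mathsf p(w\mid U_zx)\,k_u(U_wU_zx,y)\,f_{u+1}(U_yU_wU_zx).$$

Exchanging $y$ and $z$ moves the argument of $f_{u+1}$ by at most $C\eta^2(s-v)\le B\eta$. The new argument is the endpoint of the word $(y,w,z)$. Dividing and multiplying by the probability of that word gives

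$$f_v(U_zx)=\mathbb E_x[\Lambda_{u,z}f(\theta_s)]+O\big(\eta^2(s-v)\,\mathbb E_x[\Lambda_{u,z}f^*_{u+1}(\theta_{u+1})]\big),\tag{10}$$

where, with $W=Z_{v:u-1}$,

$$\Lambda_{u,z}=\frac{\mathsf p(W\mid U_zx)}{\mathsf p(W\mid\theta_v)}\cdot\frac{k_u(U_WU_zx,Z_{v-1})}{k_{v-1}(x,Z_{v-1})}\cdot\frac{\mathbf 1\{Z_u=z\}}{k_u(\theta_u,z)}.$$

In (10) we replaced $f_{u+1}(\theta_{u+1})$ by $f(\theta_s)$. This is valid because $\Lambda_{u,z}$ depends only on rounds up to $u$.

**Step 2: Average over the later round.** The paths driven by $W$ from $U_zx$ and from $\theta_v$ stay within $C\eta$ of each other. The first ratio in $\Lambda_{u,z}$ is therefore a likelihood-ratio martingale whose factors are $1+O(\eta)$. It is bounded, and by Burkholder's inequality it is within $C\eta\sqrt{s-v}$ of one in $L^5$. Hence $\Lambda_{u,z}\le C$, and up to an $L^5$ error of $C\eta\sqrt{s-v}$, the difference $\Lambda_{u,z}-\Lambda_{u,z'}$ equals

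$$\frac{k_u(\theta_u,Z_{v-1})}{k_{v-1}(x,Z_{v-1})}\Big(\frac{\mathbf 1\{Z_u=z\}}{k_u(\theta_u,z)}-\frac{\mathbf 1\{Z_u=z'\}}{k_u(\theta_u,z')}\Big).$$

These are bounded martingale differences in $u$. Since $\eta(s-v)\le1$, the average of $\Lambda_{u,z}-\Lambda_{u,z'}$ over $u=v,\dots,s-1$ has $L^5$ norm at most $C(s-v)^{-1/2}$.

Subtract (10) for $z'$ from (10) for $z$, average over $u$, and apply Hölder's inequality. With $G_u=\mathbb Ef_u^*(\theta_u)$, we get

$$\mathbb E|\nabla_\eta f_v(\theta_{v-1})|\le\frac{C\|f\|_{(s)}}{\eta\sqrt{s-v+1}}+C\eta\sum_{u=v+1}^sG_u.\tag{11}$$

This also holds for $v=s$, because $k_{s-1}\ge\kappa$.

**Step 3: Close the recursion.** By (9), $G_v$ is at most a constant times the right side of (11), plus $C\eta^{\beta-1}$. The discrete Gronwall inequality gives

$$\sum_{v=t+1}^sG_v\le C\|f\|_{(s)}\sqrt M/\eta+CM\eta^{\beta-1}.$$

Insert this into (11) at $v=t+1$ and use $\eta M\le1$. ∎

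### B.5 The multiscale estimator

Since $|J|\le C$ on $\mathcal M$, the estimator zero suffices for bounded $n$. We may therefore assume that $n$ is large.

**Step 1: Scales.** Put

$$N=n\eta^{\beta-1},\qquad \varrho=\max\big\{\min(1,N^{-1/(2\beta+2+d)}),\ \eta^{(\beta-1)/(2\beta+2)}\big\}.$$

Let $m_0=\lfloor c_0T\varrho^2\rfloor$ and $b=\eta\sqrt{m_0}\asymp\varrho\sqrt\eta$. For large $T$ we have $m_0\ge m_*$. Also $A(b)/b\le C\eta^{(\beta-1)/2}\varrho^{\beta+1}$.

If $N\le1$, then $\varrho=1$ and $\eta^{(\beta-1)/2}\le n^{-1/2}$. If $N>1$, then

$$(n\varrho^d)^{-1/2}\le\eta^{(\beta-1)/2}\varrho^{\beta+1}=\max\{n^{-1/2}N^{d/(4\beta+4+2d)},\ \eta^{\beta-1}\}.$$

In both cases $(n\varrho^d)^{-1/2}\le\varrho^3$. It follows that

$$A(b)/b+(n\varrho^d)^{-1/2}+\varrho^{-1}(n\varrho^d)^{-2/3}\le C\rho(n,T).\tag{12}$$

**Step 2: Backward fitting.** Let $j_*$ be the largest $j$ with $4^jm_0\le c_0T$. Then $4^{j_*}\le2n$. Define times

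$$s_0=t+1,\qquad s_j=t+1+4^jm_0\quad(1\le j\le j_*),\qquad s_{j_*+1}=T+1.$$

From runs $2,\dots,n$, take disjoint batches of sizes $n_j=\lfloor n/(4(j+1)^2)\rfloor$ for $0\le j\le j_*$. For large $n$, each $n_j$ is at least $n/(8(j+1)^2)$.

Start from $\hat V_{j_*+1}=F$. For $j=j_*,\dots,0$, obtain $\hat V_j\in\mathcal V_{s_j}$ by applying Lemma 4 to batch $j$ at time $s_j$. Use the response $\hat V_{j+1}(\theta_{s_{j+1}})$ and $m=\lceil4^{j/(2\beta+4)}m_0\rceil$. Output $\hat J=\mathcal L\hat V_0$.

Given the batches already used, the regression function is $P_{s_j:s_{j+1}}\hat V_{j+1}\in\mathcal V_{s_j}$. Since $s_{j+1}-s_j\le C4^jm_0$, Lemma 2 gives $\sigma\le C2^jb$. The bandwidth $b_j\asymp2^{j/(2\beta+4)}b$ satisfies $A(b_j)\le C2^{j/2}A(b)$. Put $e_j=\hat V_j-P_{s_j:s_{j+1}}\hat V_{j+1}$. Lemma 4 gives

$$
\frac{\mathbb E\|e_j\|_{(s_j)}}{2^jb}\le C\Big(2^{-j/2}\frac{A(b)}b+\frac{j+1}{2^{jd/(4\beta+8)}}(n\varrho^d)^{-1/2}+\frac{(j+1)^2}{2^j\varrho}(n\varrho^d)^{-2/3}\Big).
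$$

By (12), the sum of these bounds over $j$ is at most $C\rho(n,T)$.

**Step 3: Accumulating the errors.** Telescoping gives

$$\hat V_0-V_{t+1}=e_0+e,\qquad e=\sum_{j=1}^{j_*}P_{t+1:s_j}e_j=P_{t+1:s_1}\hat V_1-V_{t+1}\in\mathcal D_{t+1}.$$

All these functions are independent of the first run. Apply (8) to $e_0$ with $\psi=0$. Apply (9) once to $e$, and then Lemma 6 to each of its summands. This yields

$$\mathbb E|\hat J-J(H)|\le C\sum_{j=0}^{j_*}\frac{\mathbb E\|e_j\|_{(s_j)}}{2^jb}+\frac{CA(b)}b+C\eta^{\beta-1}+C\sum_{j=1}^{j_*}4^jm_0\eta^\beta.$$

The last sum is $O(\eta^{\beta-1})$, so the total is at most $C\rho(n,T)$. ∎

## C Proofs of the Lower Bound in Theorem 2 and of Corollary 1

Suppose two environments have data laws $\mathsf P_0,\mathsf P_1$ and targets $J_0,J_1$, which may depend on the data through $H$. The triangle inequality gives

$$\mathbb E_0|\hat J-J_0|+\mathbb E_1|\hat J-J_1|\ge\sum_{\rm data}|J_0-J_1|\min(\mathsf P_0,\mathsf P_1).\tag{13}$$

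By Pinsker's inequality, $\sum\min(\mathsf P_0,\mathsf P_1)\ge1-\sqrt{\mathrm{KL}(\mathsf P_0\|\mathsf P_1)/2}$.

We use the test learner. A *tilt* $\alpha$, with $|\alpha|\le1/2$, means that $a\sim\pi_\theta$ and that $r$ has mass $2^{-d}(1+r^{(1)}\alpha)$. Rounds with no specified tilt have tilt zero. State-dependent tilts with sufficiently small $[\alpha]_\beta$ define members of $\mathcal M$. The one-round divergence between tilts $\alpha$ and $\alpha'$ is at most $C(\alpha-\alpha')^2$. If all tilts vanish, then $J=r_t^{(1)}$.

**Lemma 7.** *Use a tilt $\alpha(\theta)$ with $[\alpha]_2\le1$ in rounds $t+1,\dots,t+m$. Let $S_i$ be a sum of $i$ independent uniform vectors in $\{\pm1\}^d$. For every $x$,*

$$\Big|\nabla V_{t+1}(x)-\nabla F-\eta\sum_{i=0}^{m-1}\mathbb E\nabla\alpha(x+\eta S_i)\Big|\le C\eta m\,[\alpha]_2\,(\|\alpha\|_\infty+[\alpha]_1).$$

*Proof.* The function $W_s=V_s-F$ vanishes for $s>t+m$. In tilted rounds it satisfies $W_s=P_sW_{s+1}+\eta\alpha$, so Lemma 1 gives $[W_s]_2\le C[\alpha]_2$. With $r$ uniform,

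$$W_s(x)=\mathbb EW_{s+1}(x+\eta r)+\eta\alpha(x)+\alpha(x)\,\mathbb E\big[r^{(1)}(W_{s+1}(x+\eta r)-W_{s+1}(x))\big].$$

The gradient of the last term is at most $C\eta[\alpha]_2(\|\alpha\|_\infty+[\alpha]_1)$. Differentiate and iterate. ∎

**Step 1: The term $n^{-1/2}$.** Compare tilt zero with $\alpha=\delta\sin\theta^{(1)}$ in all rounds after $t$. Every point at which (3) and Lemma 7 evaluate $\nabla\alpha$ has first coordinate in $[-1,1]$, where the cosine exceeds $1/2$. Hence, for every prefix,

$$|J-r_t^{(1)}|\ge\delta/8-C\delta^2.\tag{14}$$

Under tilt zero, $\mathbb E(\theta_s^{(1)})^2\le\eta$. The divergence between the data laws is thus at most $CnT\delta^2\eta=Cn\delta^2$. Take $\delta=c/\sqrt n$ and apply (13).

**Step 2: The term $T^{-(\beta-1)}$.** Let $f(x)=\sin(\pi x)+\sin^2(\pi x/2)$. This function has period two, vanishes at zero, and satisfies $f(x)\ge cx$ on $[0,1]$. For a small constant $\delta$ and all $s>t$, use

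$$\alpha_s(\theta)=\delta\eta^\beta f\big(\theta^{(1)}/\eta-(s-1)\big).$$

Then $[\alpha_s]_\beta\le C\delta$. On every baseline path the argument of $f$ is an even integer. The baseline law and the replay oracles are therefore those of tilt zero.

Under the perturbation, the argument is $\epsilon r_t^{(1)}$ modulo two. Thus

$$J-r_t^{(1)}=(T-t)\,\delta\eta^\beta f(\epsilon r_t^{(1)})/\epsilon,$$

interpreted as a limit when $\epsilon=0$. Its magnitude is at least $c\eta^{\beta-1}$ whenever $\epsilon r_t^{(1)}\ge0$. This event has probability at least $1/2$, so (13) gives the bound.

**Step 3: The intermediate term.** Let $N=n\eta^{\beta-1}\ge1$, $\bar b=N^{-1/(2\beta+2+d)}$ and $b=\bar b\sqrt\eta$. We need a lower bound of order

$$b^{\beta+1}/\eta=n^{-1/2}N^{d/(4\beta+4+2d)}.$$

By Step 2, we may assume that this exceeds $\eta^{\beta-1}$. Then $b/\eta\ge T^{1/(\beta+1)}$ is large.

Take a grid of cubes of side $b$ with centers $x_j$. By averaging over translations, we can position it so that, under tilt zero, $|\theta_{t+1}-x_j|_\infty\le b/8$ for some $j$ with probability at least $4^{-d}$. Choose a smooth $\chi$ supported in $(-1/2,1/2)^d$ with $\chi(y)=y^{(1)}$ on $[-1/4,1/4]^d$. For signs $\sigma_j$ and a small constant $\delta$, use the tilt

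$$\alpha_\sigma(\theta)=\delta b^\beta\sum_j\sigma_j\,\chi\big((\theta-x_j)/b\big)$$

in the $m=\lfloor\delta b^2/\eta^2\rfloor\le T-t$ rounds after $t$. We have $[\alpha_\sigma]_\beta\le C\delta$, and the law of $H$ does not depend on $\sigma$.

*Separation.* Fix a prefix with $|\theta_{t+1}-x_j|_\infty\le b/8$. By Chebyshev's inequality, each point $x+\eta S_i$ used in (3) and Lemma 7 lies within $b/4$ of $x_j$ in every coordinate, except with probability $C\delta$. Therefore

$$J-r_t^{(1)}=\delta\eta m\,b^{\beta-1}\big(\sigma_jr_t^{(1)}+O(\delta)\big).$$

Flipping $\sigma_j$ changes $J$ by at least $cb^{\beta+1}/\eta$.

*Information.* Let $p_s$ be the mass function of $\theta_s$. The binomial bound gives $\max p_{t+1}\le C\eta^{d/2}$. In a tilted round, with $r$ uniform,

$$p_{s+1}(x)=\mathbb E\big[p_s(x-\eta r)\big(1+r^{(1)}\alpha_\sigma(x-\eta r)\big)\big]\le(1+C\eta)\max p_s,$$

because $\mathbb E[r^{(1)}\alpha_\sigma(x-\eta r)]=O(\eta)$. A cube contains at most $C(b/\eta)^d$ points of $\eta\mathbb Z^d$. It therefore has probability at most $C\bar b^d$ in each tilted round.

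Condition on the prefix of the first run. The divergence caused by flipping $\sigma_j$ comes from that run's continuation and from the other runs. It is at most

$$Cm\delta^2b^{2\beta}(1+n\bar b^d)\le C\delta^2\big(1+N\bar b^{2\beta+2+d}\big)\le C\delta^2.$$

Apply (13) conditionally on the prefix. Then average over prefixes and over independent uniform signs. This gives the required bound, and the three steps together prove $\mathfrak R_n(\mathcal M)\ge c\rho(n,T)$. ∎

**Proof of Corollary 1.** The two environments give the same data law. The upper bound and the triangle inequality yield $\mathbb E|J-J'|\le C\rho(n,T)$ for every $n$. Let $n\to\infty$. Step 2 gives sharpness. ∎

**Failure without (S).** Append a clock to the one-dimensional test learner, so that $g=(r,1)$, and use $\alpha_s=\delta\sin(\theta^{(2)}-\eta(s-1))$ for $s>t$. This tilt vanishes on baseline paths and equals $\delta\sin(\epsilon\eta)$ under the perturbation. It preserves the baseline law and changes $J$ by order $\delta$.

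## D Proofs for Section 6

### D.1 Proof of Theorem 3

**Step 1: The estimator.** Write $k_s(\theta,z)=\pi_\theta(z)\nu_s(z)$, where $\pi_\theta(z)=\pi_\theta(a\mid x)\ge\kappa$ and $\nu_s(z)=D_s(x)R_s(r\mid x,a)$. With superscripts indexing runs, put

$$\hat\nu_s(z)=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{Z_s^i=z\}}{\pi_{\theta_s^i}(z)}.$$

This vector is bounded. Given all rounds before $s$ of all runs, it has mean $\nu_s$ and mean squared error at most $C/n$.

Let $\tilde\nu_s$ be a nearest point to $\hat\nu_s$ in the compact set of all products $D(x)R(r\mid x,a)$. Then $|\tilde\nu_s-\nu_s|\le2|\hat\nu_s-\nu_s|$. To remove the first-order bias caused by this projection, define

$$
e_s(\theta)=\sum_z\pi_\theta(z)(\hat\nu_s-\tilde\nu_s)(z)\,g(\theta,z),\qquad
\hat P_sf(\theta)=\sum_z\pi_\theta(z)\tilde\nu_s(z)\,f\big(U_z\theta+\eta e_s(\theta)\big).
$$

The estimator is $\hat J=\mathcal L\hat P_{t+1}\cdots\hat P_TF$. Lemma 1, which does not use (S), applies to each $\hat P_s$. It also gives $[V_s]_4\le C$, since the policy is smooth.

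**Step 2: The one-step error.** Put $\Theta(\theta,v)=V_{s+1}(\theta+\eta v)-V_{s+1}(\theta)-\eta\langle v,\nabla V_{s+1}(\theta)\rangle$. For bounded $v$, this function and its derivatives up to order two are $O(\eta^2)$. Direct expansion gives

$$
\begin{aligned}
(\hat P_s-P_s)V_{s+1}(\theta)={}&\eta\sum_z(\hat\nu_s-\nu_s)(z)\,\pi_\theta(z)\langle g(\theta,z),\nabla V_{s+1}(\theta)\rangle\\
&+\sum_z\pi_\theta(z)\big[\tilde\nu_s(z)\Theta(\theta,g+e_s)-\nu_s(z)\Theta(\theta,g)\big].
\end{aligned}
$$

The gradient of the second line is at most $C\eta^2|\hat\nu_s-\nu_s|$.

**Step 3: Summation.** Telescoping gives

$$\hat J-J=\sum_{s>t}\mathcal L_s(\hat P_s-P_s)V_{s+1},\qquad \mathcal L_s=\mathcal L\hat P_{t+1}\cdots\hat P_{s-1}.$$

The functional $\mathcal L_s$ depends only on rounds before $s$ and satisfies $|\mathcal L_sf|\le C[f]_1$. The first line in Step 2 therefore contributes martingale differences of variance at most $C\eta^2/n$. The second contributes at most $CT\eta^2/\sqrt n$ in total. Hence $\mathbb E|\hat J-J|\le C\sqrt{\eta/n}$.

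**Step 4: The lower bound.** After round $t$, use the tilt $2\delta a$, which depends only on the action. This environment lies in $\mathcal M_{\rm act}$. Averaging over $a$ gives the same state chain as the tilt $\delta\sin\theta^{(1)}$, so (14) holds. The divergence from tilt zero is at most $CnT\delta^2$. Take $\delta=c/\sqrt{nT}$ in (13). For a fixed small $\delta$, (14) also shows that replay has error of order one. ∎

### D.2 Proof of Theorem 4

**Step 1: The upper bound.** For $|\tau|\le1$, the replay sensitivity $\Gamma_s=d\theta_s^\tau/d\tau$ is $O(\eta)$. Differentiating the path law gives

$$\Psi_h'(\tau)=\mathbb E^\tau\Big[\langle\nabla F(\theta^\tau_{T+1}),\Gamma_{T+1}\rangle+\big(F(\theta^\tau_{T+1})-F(\theta_{t+1})\big)\sum_{s>t}\langle\nabla_\theta\log K_s,\Gamma_s\rangle\ \Big|\ h\Big].$$

The difference of $F$ is bounded, and the sum is a martingale with $L^2$ norm $O(\eta\sqrt T)$. Thus $|J|\le C\sqrt T$.

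**Step 2: An action-only construction.** Use the test learner, put $m=\lfloor(T-t)/2\rfloor$, and leave all rounds through $t+m$ untilted. Define

$$M^\tau=\frac1{\sqrt m}\sum_{s=t+1}^{t+m}\partial_1\log\pi_\theta(a_s)\big|_{\theta=\theta_s^\tau}.$$

Under $\mathbb P^\tau(\cdot\mid h)$, the summands are martingale differences with magnitudes in $[1/6,1]$. So $M^\tau$ has mean zero, second moment at least $1/36$, and bounded fourth moment. By Hölder's inequality, the means of its positive and negative parts are at least $c$. By Cauchy–Schwarz, $\mathbb P(M^0\le0\mid h)\ge c$. Also $|M^\tau-M^0|\le C\sqrt\eta$ on every path.

The variable $M^0$ is a function of the history alone. Assign a sign $\sigma_h$ to each prefix, and use the tilt $\frac12\sigma_h\mathbf 1\{M^0>0\}$ after round $t+m$. This environment lies in $\mathcal H_{\rm act}$. With $\gamma=\eta(T-t-m)/2\ge1/16$,

$$\Psi_h(\tau)=\theta^{(1)}_{t+1}+\tau\eta r_t^{(1)}+\sigma_h\gamma\,\mathbb P^\tau(M^0>0\mid h),$$

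and therefore

$$T\Psi_h'(\tau)=r_t^{(1)}\Big(1+\sigma_h\gamma\sqrt m\ \mathbb E^\tau[M^\tau\mathbf 1\{M^0>0\}\mid h]\Big).$$

The last expectation is at least $\mathbb E^\tau[(M^\tau)_+\mid h]-C\sqrt\eta\ge c$. Thus $|J(h)-r_t^{(1)}|\ge c\sqrt T$, and flipping $\sigma_h$ reverses the sign of this difference.

**Step 3: The sign is rarely revealed.** Each prefix has probability at most $(3/8)^t$. Condition on $H=h$ and let $n\le2^t$. With probability at least $c(1-(3/4)^t)$, no other run has prefix $h$ and the first run has $M^0\le0$. On this event the likelihood of the data does not depend on $\sigma_h$. Apply (13) and average over prefixes and independent uniform signs. This proves the bound for $\mathcal H_{\rm act}$.

**Step 4: Unknown state dependence.** Set every $\sigma_h=1$. Define a second environment in $\mathcal H$ with the same tilts. It draws $a_s$ from $\pi$ evaluated at the baseline replayed state, which it computes from the history. The two environments have the same baseline law. The second does not depend on the learner's actual state, so its target is $r_t^{(1)}$. The two targets differ by at least $c\sqrt T$ on every prefix, and (13) applies for every $n$. ∎
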